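# Extended low-rank retractions: the exact price of accuracy and of a new step size

Claude

*Autonomous unpublished manuscript*

**Abstract**

An extended retraction maps a rank-$r$ matrix $X$ and a full $m\times n$ increment $Z$ to a rank-$r$ matrix, at a cost dominated by products with $Z$. We determine how many such products are needed to reproduce the truncated SVD of $X+\tau Z$ up to $O(\|Z\|^{p+1})$, for $s$ distinct positive step sizes $\tau$ given in advance. Here $X$ is fixed, $Z\to0$, and $\min(m,n)\ge 6p^2r^2$. With blocks of $r$ vectors, the answer is exactly $p+\min(s,p)$. For one step size and single vectors grouped in $\rho\ge p$ passes, it is exactly $2r+(p-1)\max\{\mu,\lceil 2r/(\rho-p+1)\rceil\}$, where $\mu$ is the largest multiplicity of a nonzero singular value of $X$. The lower bounds hold for all adaptive randomized schemes that access $Z$ through products.

**Key words:** Fixed-rank manifold; extended retraction; projective retraction; Lie–Trotter splitting; line search; matrix–vector complexity

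## 1 Introduction

We consider the problem of bringing the points
$$X+\tau_1Z,\ \dots,\ X+\tau_sZ$$
back to the manifold $\mathcal M_r$ of $m\times n$ matrices of rank $r$. Here $X\in\mathcal M_r$, the $\tau_i$ are trial step sizes, and $Z$ is a small matrix that need not be tangent to $\mathcal M_r$.

Absil and Oseledets [AO15] introduced *extended retractions* to handle such increments. Their Lie–Trotter extended retraction, derived from [LO14], multiplies $Z$ or $Z^\top$ by two blocks of $r$ vectors, for $4mnr$ flops. In their count, each new step size costs one more block product, which they identify as a handicap in a line search [AO15, §3.7.2]. They make no claim that their counts are optimal.

The nearest point of $\mathcal M_r$ is the truncated SVD $\Pi(X+Z)$, used for instance in projected Runge–Kutta methods [KV19]. Every extended retraction agrees with it up to $O(\|Z\|^2)$. Charous and Lermusiaux [CL23] constructed approximations of higher order; see also [SCK23]. Two standard strategies give an error $O(\|Z\|^{p+1})$ at $s$ step sizes. One subspace iteration per step size takes $sp+1$ block products, and a block Krylov basis valid for all step sizes takes $2p$.

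The aim of this paper is to find the optimal counts. For $\min(m,n)\ge6p^2r^2$ and distinct positive step sizes known in advance, we show that
$$p+\min(s,p)\quad\text{block products}\tag{1}$$
are necessary and sufficient at every $X$. Thus each of the first $p$ step sizes costs exactly one block product, and the others cost none. The scheme attaining (1) beats both standard strategies when $1<s<p$, and it reduces to Lie–Trotter when $p=s=1$. For $s=1$ we also find the exact trade-off between single-vector products and passes over $Z$.

Lower bounds on matrix–vector products for low-rank approximation appear in [SER18, BN23, ZWZ+26]. They concern a cold start and hold up to constant or logarithmic factors, so they cannot distinguish $p+1$ from $2p$. We obtain exact counts by showing that an accurate scheme produces a nilpotent matrix with prescribed approximate eigenvalues, and that such a matrix must be large.

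Section 2 fixes the notation and the cost model. Section 3 constructs the schemes, Section 4 proves the lower bound, and Section 5 combines them. Section 6 concludes.

## 2 Background and preliminaries

### 2.1 The dominant subspace

Fix a singular value decomposition $X=USV^\top$ with $S=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ and $\sigma_1\ge\dots\ge\sigma_r>0$. Let $\mu$ be the largest multiplicity among the $\sigma_i$, and let $\varepsilon=\|Z\|_F$. Boldface denotes the symmetric dilation of an $m\times n$ matrix. We write
$$\mathbf Z=\begin{bmatrix}0&Z\\Z^\top&0\end{bmatrix},\qquad W=\begin{bmatrix}U&0\\0&V\end{bmatrix},\qquad D=\begin{bmatrix}0&S\\S&0\end{bmatrix},$$
so that $\mathbf X=WDW^\top$. A vector of $\mathbb R^{m+n}$ is *left* if it lies in $\mathbb R^m\times0$, *right* if it lies in $0\times\mathbb R^n$, and *one-sided* in either case.

For small $Z$, consider the invariant subspace of $\mathbf X+\mathbf Z$ for its $2r$ eigenvalues of largest modulus. It is the sum of the dominant left and right singular subspaces of $X+Z$. It has a unique basis $T=T(Z)$ with $W^\top T=I$, and this basis is block diagonal and analytic in $Z$.

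Define $\Lambda=\Lambda(Z)$ by $(\mathbf X+\mathbf Z)T=T\Lambda$. Then $\Lambda=D+O(\varepsilon)$ is block antidiagonal, and
$$T\Lambda=WD+\mathbf ZT.\tag{2}$$
Iterating (2) gives
$$T=\sum_{a\ge0}\mathbf Z^aWD\Lambda^{-a-1}.\tag{3}$$

On the orthogonal complement of $\operatorname{range}T$, the matrix $\mathbf X+\mathbf Z$ has spectral norm $\sigma_{r+1}(X+Z)\le\varepsilon$. Since $W=T+O(\varepsilon)$,
$$\text{the columns of }(\mathbf X+\mathbf Z)^jW\text{ lie within }O(\varepsilon^{j+1})\text{ of }\operatorname{range}T.\tag{4}$$

### 2.2 Product counts

A *product* is an evaluation of $\mathbf Zw$ at a one-sided vector $w$, called a *query*. A *pass* is a batch of products, on either or both sides, all chosen before any of their results is seen. A *block product* is the multiplication of $Z$ or $Z^\top$ by a matrix with at most $r$ columns. It costs at most $2mnr$ flops.

A *scheme* knows $X$ and learns about $Z$ only through products. Its queries and outputs are arbitrary measurable functions of earlier answers and of a random seed.

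**Definition 2.1** (projection order)**.** Let $\tau_1,\dots,\tau_s$ be distinct positive numbers and $p\ge1$ an integer. A scheme has *projection order $p$* for these step sizes if there is a constant $C$ such that, for every sufficiently small $Z$, its outputs satisfy
$$\|Y_i-\Pi(X+\tau_iZ)\|_F\le C\varepsilon^{p+1},\qquad i=1,\dots,s,$$
with probability at least $2/3$.

Constants may depend on everything except $Z$. An extended retraction is smooth and has the same value and differential at $Z=0$ as $\Pi(X+Z)$, so it has projection order at least one. Projection order concerns all increments, unlike the second-order property of [AO15], which concerns tangent ones.

### 2.3 From subspaces to a matrix of rank $r$

All our schemes finish with the generalized Nyström formula; see, e.g., [Nak20].

**Lemma 2.2** (final step)**.** *Let $A=X+Z$. Let $\Psi\in\mathbb R^{m\times r}$ and $\Omega\in\mathbb R^{n\times r}$ have singular values bounded above and away from zero. Suppose that their columns lie within $O(\varepsilon^p)$ of the dominant left and right singular subspaces of $A$, respectively. Then, for small $Z$,*
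$$Y=A\Omega(\Psi^\top A\Omega)^{-1}\Psi^\top A\tag{5}$$
*belongs to $\mathcal M_r$ and equals $\Pi(A)+O(\varepsilon^{p+1})$. If $A\in\mathcal M_r$, then $Y=A$.*

*Proof.* Write $A=A_1+A_2$ with $A_1=\Pi(A)$. The matrix $\Psi^\top A_1\Omega$ has a bounded inverse, and (5) applied to $A_1$ returns $A_1$. The remainder $A_2$ has norm at most $\varepsilon$ and annihilates the dominant subspaces. Hence $A_2\Omega$ and $\Psi^\top A_2$ are $O(\varepsilon^{p+1})$. ∎

In particular, for small $Z$, the schemes below share the exactness property of Lie–Trotter.

## 3 Schemes

The three schemes of this section are deterministic. To our knowledge, the one in Section 3.3 is new.

### 3.1 One step size

We take $\tau_1=1$ and allow $\rho\ge p$ passes. We use the observation, central to [MMM24], that consecutive vectors of one Krylov sequence can replace a block when singular values are distinct. We run
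$$\beta=\max\{\mu,\lceil 2r/(\rho-p+1)\rceil\}$$
such sequences. Note that $\beta\le2r$.

Write $r=\alpha_1+\dots+\alpha_\beta$ with nonincreasing nonnegative integers that differ by at most one. Put $\alpha_i'=\alpha_{\beta+1-i}$ and $n_i=\alpha_i+\alpha_i'$. The $n_i$ sum to $2r$ and differ by at most one, so $1\le n_i\le\rho-p+1$. For $y_i\in\mathbb R^r$, let $f_i=(y_i,0)$ if $\alpha_i\ge\alpha_i'$, and $f_i=(0,y_i)$ otherwise.

We claim that, for generic $y_i$, the vectors $D^jf_i$ with $0\le j<n_i$ form a basis of $\mathbb R^{2r}$. Sequence $i$ contributes $\alpha_i$ vectors to the upper half and $\alpha'_i$ to the lower half. Within each half, consecutive vectors differ by the factor $S^2$.

Deal the indices $1,\dots,r$ cyclically into $\beta$ piles. Pile $i$ has $\alpha_i$ indices, and their singular values are distinct because $\beta\ge\mu$. If $y_i$ is the indicator of pile $i$, the upper vectors are independent by the Vandermonde determinant. Reversing the order of the piles makes the lower vectors independent. Both determinants are therefore nonzero polynomials in the $y_i$, which proves the claim.

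Fix such $y_i$. The scheme is as follows.

1. Query $w_{i,j}=(\mathbf X+\mathbf Z)^jWf_i$ in pass $j+1$, for $0\le j\le n_i+p-2$.
2. Collect the left vectors with $j\ge p-1$ in $\Psi$ and the right ones in $\Omega$, and return (5).

At $Z=0$ the collected vectors form a basis of $\operatorname{range}W$. By (4), Lemma 2.2 applies. Counting the queries gives the following.

**Proposition 3.1** (one step size)**.** *For $\rho\ge p$, projection order $p$ at one step size is achieved with $2r+(p-1)\beta$ products in at most $\rho$ passes.*

### 3.2 All step sizes

This is the usual block Krylov construction. Query $W,\mathbf ZW,\dots,\mathbf Z^{p-1}W$. Since $\mathbf X$ maps into $\operatorname{range}W$, the columns of $(\mathbf X+\tau\mathbf Z)^{p-1}W$ are known combinations of these queries, whatever $\tau$ is. Their products with $\mathbf Z$ are therefore known too, and (4) and Lemma 2.2 apply.

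**Proposition 3.2** (all step sizes)**.** *Projection order $p$ for any finite set of step sizes is achieved with $2p$ block products in $p$ passes.*

### 3.3 Several step sizes

Let $s\le p$, and write $T_i=T(\tau_iZ)$ and $\Lambda_i=\Lambda(\tau_iZ)$. The idea is to run one sequence of blocks that follows a weighted sum of $s$ subspace iterations, and to separate the summands only at the end.

We use the weights of polynomial extrapolation to $\tau=0$:
$$\omega_i=\prod_{l\ne i}\frac{\tau_l}{\tau_l-\tau_i},\qquad W-\sum_i\omega_iT_i=O(\varepsilon^s).\tag{6}$$
The estimate holds because $T(\tau Z)$ is a polynomial in $\tau$ of degree less than $s$, up to $O(\varepsilon^s)$.

The queried blocks are
$$x_0=Wc_0,\qquad x_{j+1}=\mathbf Zx_j+Wc_{j+1},\qquad c_0=\begin{bmatrix}0\\I_r\end{bmatrix},\tag{7}$$
where $c_1,c_2,\ldots\in\mathbb R^{2r\times r}$ remain to be chosen. With them we associate
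$$a_{i,0}=\omega_ic_0,\qquad g_j=\sum_i\tau_i^{-1}Da_{i,j},\qquad a_{i,j+1}=\tau_i^{-1}\Lambda_ia_{i,j}+\omega_i(c_{j+1}-g_j).\tag{8}$$
Thus $a_{i,j}$ and $g_j$ are polynomial functions of $c_0,\dots,c_j$ and $\Lambda_1,\dots,\Lambda_s$.

The ideal choice is $c_{j+1}=g_j$, but the $\Lambda_i$ are unknown. We estimate them from the part of $Z$ seen so far. For $j=0,\dots,p+s-1$:

1. Compute $\mathbf Zx_j$.
2. Let $Q$ be the orthogonal projector onto the complement of the column span of $x_0,\dots,x_j$. Form $\hat{\mathbf Z}=\mathbf Z-Q\mathbf ZQ$, which is determined by the known products, and $\hat\Lambda_i=\Lambda(\tau_i\hat Z)$.
3. Run (8) from the start, with the existing $c_0,\dots,c_j$ and with $\hat\Lambda_i$ in place of $\Lambda_i$. Call the results $\hat a_{i,l}$ and $\hat g_l$, and set $c_{j+1}=\hat g_j$.

Finally, using the last values of the $\hat a_{i,l}$, solve
$$\sum_i\tilde T_i\,\hat a_{i,l}=x_l,\qquad p-s\le l<p+s,\tag{9}$$
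for $\tilde T_1,\dots,\tilde T_s$. For each $i$, return (5) with $A=X+\tau_iZ$ and with $\Psi,\Omega$ the diagonal blocks of $\tilde T_i$.

Since $D$ and the $\hat\Lambda_i$ are block antidiagonal, induction shows that $x_j$ is right for even $j$ and left for odd $j$. Hence $Q$ is block diagonal, $\hat{\mathbf Z}$ is a dilation with $\|\hat Z\|_F\le\varepsilon$, and step 1 is one block product. For $p=s=1$, the ranges of $\Omega$ and $\Psi$ are those of $V$ and $AV$, and (5) is the Lie–Trotter extended retraction.

#### 3.3.1 Analysis

We prove by induction on $j$ that
$$c_l-g_{l-1}=O(\varepsilon^l),\qquad1\le l\le j.\tag{10}$$
There is nothing to prove for $j=0$. Assume (10), and let $Q$ and $\hat{\mathbf Z}$ be those of iteration $j$.

*First, the blocks follow the weighted sum.* Put $\eta_l=x_l-\sum_iT_ia_{i,l}$. By (2), $\tau_i^{-1}T_i\Lambda_i=\mathbf ZT_i+\tau_i^{-1}WD$. Substituting this in (7) and (8) gives
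$$\eta_{l+1}=\mathbf Z\eta_l+\Big(W-\sum_i\omega_iT_i\Big)(c_{l+1}-g_l).$$
By (6) and (10), we have for $l\le j$
$$\eta_l=O(\varepsilon^{s+l}),\qquad a_{i,l}=\omega_i\tau_i^{-l}D^lc_0+O(\varepsilon),\qquad c_l=h_lD^lc_0+O(\varepsilon),\tag{11}$$
where $h_l=\sum_i\omega_i\tau_i^{-l}$. Partial fractions give $\sum_{l\ge0} h_lz^l=\prod_i(1-z/\tau_i)^{-1}$. So $h_l$ is the complete homogeneous symmetric polynomial of degree $l$ in the $1/\tau_i$. We set $h_l=0$ and $c_l=0$ for $l<0$.

*Second, the queries nearly contain a Krylov space.* Let $q=\min(s,\lfloor(j+1)/2\rfloor)$. We claim that
$$Q\mathbf Z^aW=O(\varepsilon^{\max(a,q)}),\qquad Q\hat{\mathbf Z}^aW=O(\varepsilon^{\max(a,q)}),\tag{12}$$
uniformly in $a\ge0$. Only $a<q$ needs proof. Unrolling (7) gives
$$[x_0,\dots,x_{2q-1}]=[W,\mathbf ZW,\dots,\mathbf Z^{q-1}W]\,[c_{l-a}]_{0\le a<q,\ 0\le l<2q}+O(\varepsilon^q).$$
The same identity holds with $\hat{\mathbf Z}$, which acts on the queries as $\mathbf Z$ does. It therefore suffices to show that the square matrix $[c_{l-a}]$ has an invertible limit as $Z\to0$.

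In this limit, multiply block row $a$ on the left by $D^a$, and block column $l$ on the right by $S^{-l}$. After separating even and odd $l$, the matrix is the direct sum of
$$[h_{2b+\delta-a}]_{0\le a,b<q}\otimes I_r,\qquad\delta=0,1.$$
The Jacobi–Trudi identity states that $\det[h_{\lambda_u-u+v}]_{u,v=1}^q$ is the Schur polynomial of the partition $\lambda$. This polynomial is positive at $s$ positive arguments whenever $\lambda$ has at most $s$ parts [Mac95, §§I.3, I.5]. Reversing the order of rows and columns identifies our two determinants with the cases $\lambda_u=q-u+\delta$. Since $q\le s$, both are positive, and (12) follows.

*Third, the queries nearly contain each $T_i$.* By (3) and (12), $QT_i=O(\varepsilon^q)$. If $j+1\ge2s$, then (11) also gives
$$[x_{j+1-2s},\dots,x_j]=[T_1,\dots,T_s]\,[a_{i,l}]+O(\varepsilon^{j+1-s}).\tag{13}$$
Scale and separate the block columns as above. The limit of $[a_{i,l}]$ then splits into two matrices $[\omega_i\tau_i^{-l}]\otimes I_r$, where $l$ runs over $s$ consecutive even or odd integers. These are row-scaled Vandermonde matrices in the distinct numbers $\tau_i^{-2}$, so they are invertible. Hence $QT_i=O(\varepsilon^{j+1-s})$ when $j+1\ge2s$.

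If $j+1<2s$, then $q\ge j-q$. In both cases we obtain
$$QT_i=O(\varepsilon^{j-q}).\tag{14}$$

*Fourth, the errors (12) and (14) multiply in the estimate of $\Lambda_i$.* Put
$$\Phi_i(\Lambda)=\sum_{a\ge0}\tau_i^aW^\top\hat{\mathbf Z}^aWD\Lambda^{-a-1}.$$
By (3), $\Phi_i(\hat\Lambda_i)=I$. Write (2) as
$$T_i\Lambda_i=(WD+\tau_iQ\mathbf ZQT_i)+\tau_i\hat{\mathbf Z}T_i,$$
iterate, and multiply by $W^\top$. This yields
$$I=\Phi_i(\Lambda_i)+\sum_{a\ge0}\tau_i^{a+1}(Q\hat{\mathbf Z}^aW)^\top\,\mathbf Z\,(QT_i)\Lambda_i^{-a-1}=\Phi_i(\Lambda_i)+O(\varepsilon^{j+1}).$$
Near $D$, the map $\Phi_i$ is $O(\varepsilon)$-close in the $C^1$ norm to $\Lambda\mapsto D\Lambda^{-1}$. On a fixed small ball around $D$ it is therefore injective with a uniformly Lipschitz inverse. It follows that
$$\hat\Lambda_i-\Lambda_i=O(\varepsilon^{j+1}).\tag{15}$$
Hence $c_{j+1}-g_j=\hat g_j-g_j=O(\varepsilon^{j+1})$, which completes the induction.

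For $j=p+s-1$, (15) gives $\hat a_{i,l}=a_{i,l}+O(\varepsilon^{p+s})$. By (13), the system (9) is then uniquely solvable, and $\tilde T_i=T_i+O(\varepsilon^p)$. The diagonal blocks of $\tilde T_i$ are known combinations of left and right queries, so (5) needs no further product. Lemma 2.2 now gives the following.

**Theorem 3.3** (several step sizes)**.** *For every $X\in\mathcal M_r$ and any $s\le p$ distinct positive step sizes given in advance, projection order $p$ is achieved with $p+s$ block products.*

#### 3.3.2 Flop count

The matrices $X+\tau_i\hat Z$ are available in factored form with rank at most $(p+s+1)r$. For fixed $p$, the work outside step 1 consists of $O((m+n)r^2)$ flops and a bounded number of SVDs of size $O(r)$. For dense $Z$ and $r\ll\min(m,n)$, the dominant count is $2(p+s)mnr$.

## 4 The lower bound

Hiding a fixed matrix by a rotation goes back to Nemirovsky [Nem92]. The reduction of adaptive queries to a Krylov space in Section 4.2 is a variant of the one in [CdDL+24, DEM26], and we include its proof.

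**Theorem 4.1** (lower bound)**.** *Let $1\le s\le p$. Suppose that a scheme has projection order $p$ for $s$ step sizes and uses at most $k$ products in at most $\rho$ passes. If $\min(m,n)\ge(\max(k,p)+1)(k+r)$, then $\rho\ge p$ and*
$$k\ \ge\ 2rs+(p-s)\max\Big\{\mu,\Big\lceil\frac{2rs}{\rho-p+s}\Big\rceil\Big\}.\tag{16}$$

The rest of this section is the proof. We rescale so that $\tau_1=1$, and choose coordinates in which $U$ and $V$ are the first $r$ columns of identity matrices. Put $d=\max(k,p)$. All constants are independent of the parameter $t\downarrow0$.

### 4.1 A hard increment

Let $H$ be the adjacency matrix of a path on $d+1$ vertices. Pad $H\otimes I_{k+r}$ with zeros to an $m\times n$ matrix
$$Z_0=\begin{bmatrix}0&C\\B&N\end{bmatrix},$$
where the zero block is $r\times r$. We modify $Z_0$ so that the increment does not split multiple singular values. Set
$$\Xi_1=\begin{bmatrix}0&-S^{-1}B^\top\\BS^{-1}&0\end{bmatrix},\qquad\Xi_2=\begin{bmatrix}0&-S^{-1}C\\C^\top S^{-1}&0\end{bmatrix},$$
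and define $Z_t$ by
$$X+tZ_t=e^{t\Xi_1}\begin{bmatrix}S&0\\0&tN\end{bmatrix}e^{-t\Xi_2}.$$
Then $Z_t=Z_0+O(t)$. Since $\Xi_1$ and $\Xi_2$ are skew-symmetric, the $r$ leading singular values of $X+tZ_t$ are exactly $\sigma_1,\dots,\sigma_r$ for small $t$.

From now on, $T_i=T(\tau_itZ_t)$ and $\Lambda_i=\Lambda(\tau_itZ_t)$. In particular, $\Lambda_1$ is similar to $D$.

Let $\Gamma$ consist of $k$ left and $k$ right independent standard Gaussian vectors. Put $W'=[W,\Gamma]$ and
$$K_t=[W',\mathbf Z_tW',\dots,\mathbf Z_t^dW'].$$
If $\Gamma$ is replaced by the coordinate vectors $r+1,\dots,r+k$ of each side, then $K_0$ has full column rank, because $e_1,He_1,\dots,H^de_1$ are independent. Hence $K_0$ has full column rank almost surely. By continuity, there is a $\kappa$ such that the following event $\mathcal E$ has probability at least $0.9$: for all $t\le1/\kappa$, the matrix $K_t$ has full column rank and $\|K_t\|,\|K_t^\dagger\|\le\kappa$.

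### 4.2 What the scheme must query

Let $\mathcal G$ be the group of block diagonal orthogonal matrices $R$ with $RW=W$. We give the scheme the increment with dilation $tR\mathbf Z_tR^\top$, where $R\in\mathcal G$ is Haar distributed. Let $\mathcal P_j$ be the span of the vectors $R^\top w$, where $w$ runs over the queries of the first $j$ passes. Let $\mathcal P$ be the last of these spaces. Empty passes are discarded.

We reveal $R$ gradually. At each moment, $R$ is known on a subspace $\mathcal K$ spanned by one-sided vectors, initially $\operatorname{range}W$. Given the past, $R$ is uniform among the elements of $\mathcal G$ with those values. In each pass we first reveal $R^\top w$ for all its queries, and then $R\mathbf Z_tR^\top w$.

Suppose that $w$ has a nonzero component orthogonal to $R\mathcal K$. The preimage of this component has a uniformly distributed direction among the vectors of the same side orthogonal to $\mathcal K$. We generate that direction by projecting an unused column of $\Gamma$. With this coupling, induction on $j$ gives
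$$\mathcal P_j\subset\operatorname{range}W'+\mathbf Z_t\mathcal P_{j-1}.\tag{17}$$
At the end of the run, $\mathcal K=\operatorname{range}W+\mathcal P+\mathbf Z_t\mathcal P$.

Let $\Theta\in\mathcal G$ equal $I$ on $\mathcal K$ and $-I$ on $\mathcal K^\perp$. Given everything revealed, $R$ and $R\Theta$ have the same distribution and produce the same outputs. The scheme succeeds on each with probability at least $2/3$, hence on both with probability at least $1/3$. For every small $t$, we can therefore fix an outcome in $\mathcal E$ for which it succeeds on both.

Let $\mathbf M_i$ be the dilation of $\Pi(X+\tau_itZ_t)$. The triangle inequality gives
$$\mathbf M_i-\Theta\mathbf M_i\Theta=O(t^{p+1}).$$
Since $\Theta W=W$, we get $(I-\Theta)\mathbf M_iW=O(t^{p+1})$. Moreover, $\mathbf M_iW=T_i(W^\top\mathbf M_iW)$ and $W^\top\mathbf M_iW=D+O(t)$. Thus
$$\text{the columns of }T_i\text{ lie within }O(t^{p+1})\text{ of }\mathcal K.\tag{18}$$

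### 4.3 A nilpotent matrix

Define the backward shift
$$G=[0,W',\dots,\mathbf Z_t^{d-1}W']\,K_t^\dagger.$$
It satisfies $\|G\|\le\kappa^2$ and $GW'=0$. Also, $G\mathbf Z_tv=v$ for every $v$ in the span of $W',\dots,\mathbf Z_t^{d-1}W'$. This span contains $\mathcal P$ by (17), because there are at most $k\le d$ passes. Therefore
$$G\mathcal P_j\subset\mathcal P_{j-1},\qquad G\mathcal K\subset\mathcal P.$$

Applying $G$ to the series (3), and using $d\ge p$, gives
$$GT_i=t\tau_iT_i\Lambda_i^{-1}+O(t^{p+1}).\tag{19}$$
By (18), the columns of $GT_i$ lie within $O(t^{p+1})$ of $\mathcal P$. By (19), those of $T_i$ then lie within $O(t^p)$ of $\mathcal P$.

Let $P$ be an orthonormal basis of $\mathcal P$, with $\ell\le k$ columns. Set $\nu=2rs$ and
$$L=P^\top GP,\qquad F=P^\top[T_1,\dots,T_s],\qquad J=\operatorname{diag}(\tau_1\Lambda_1^{-1},\dots,\tau_s\Lambda_s^{-1}).$$
The matrices $L$, $J$ and $J^{-1}$ are bounded, and
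$$L^\rho=0,\qquad LF=tFJ+E,\qquad E=O(t^p).\tag{20}$$

We also need to bound $F$ from below. Expand $T(\theta Z_t)=\sum_{a<s}\theta^aT^{(a)}+O(\theta^s)$. By (3), $T^{(a)}$ equals $\mathbf Z_t^aWD^{-a}$ plus a bounded combination of the blocks $\mathbf Z_t^{a'}W$ with $a'<a$. Hence $[T^{(0)},\dots,T^{(s-1)}]$ has full column rank, with smallest singular value bounded away from zero. Furthermore,
$$[T_1,\dots,T_s]=[T^{(0)},tT^{(1)},\dots,t^{s-1}T^{(s-1)}]\,\big([\tau_i^a]_{a,i}\otimes I_{2r}\big)+O(t^s),$$
and the Vandermonde factor is invertible. Since $PF=[T_1,\dots,T_s]+O(t^p)$ and $p\ge s$, there is a $c>0$ such that, for small $t$,
$$\operatorname{rank}F=\nu,\qquad\sigma_\nu(F)\ge ct^{s-1}.\tag{21}$$

### 4.4 Its size

*The bound in terms of $\mu$.* Let $\lambda=1/\sigma$, where $\sigma$ has multiplicity $\mu$ in $S$. Since $\Lambda_1$ is similar to $D$, the matrix $J-\lambda I$ has rank at most $\nu-\mu$. Put $M=L-t\lambda I$, so that
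$$MF=tF(J-\lambda I)+E.$$
By (21), $\|E\|=O(t^{p-s+1}\sigma_i(F))$ for every $i\le\nu$. Weyl's inequality then gives $\sigma_i(MF)=O(t\,\sigma_i(F))$ for all $i$, and $\sigma_i(MF)=O(t^{p-s+1}\sigma_i(F))$ for the last $\mu$ indices.

Complete an orthonormal basis of $\operatorname{range}F$ to one of $\mathbb R^\ell$ and compare volumes. Since $L$ is nilpotent,
$$(t\lambda)^\ell=|\det M|\le\|M\|^{\ell-\nu}\prod_{i=1}^{\nu}\frac{\sigma_i(MF)}{\sigma_i(F)}=O\big(t^{\nu+\mu(p-s)}\big).$$
For small $t$, the left side is at least $(t\lambda)^k$. Letting $t\to0$ yields $k\ge\nu+\mu(p-s)$.

*The bound in terms of $\rho$.* Write (20) as $F=(LF-E)(tJ)^{-1}$ and iterate $p-s$ times:
$$F=L^{p-s}F(tJ)^{-(p-s)}-\sum_{a=0}^{p-s-1}L^aE(tJ)^{-a-1}.$$
The sum is $O(t^s)$, so its norm is smaller than $\sigma_\nu(F)$ for small $t$. Hence $\operatorname{rank}L^{p-s}\ge\nu$.

Let $\gamma$ be the number of Jordan blocks of $L$ of size greater than $p-s$. Every Jordan block has size at most $\rho$, so
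$$\nu\le\operatorname{rank}L^{p-s}\le\gamma(\rho-p+s),\qquad \ell\ge\operatorname{rank}L^{p-s}+\gamma(p-s).$$
Thus $\rho>p-s$ and $k\ge\nu+(p-s)\lceil\nu/(\rho-p+s)\rceil$. This proves (16).

Finally, a scheme for $s$ step sizes is also a scheme for one. The inequality $\rho>p-s$ with $s=1$ therefore gives $\rho\ge p$. ∎

## 5 Exact counts

**Theorem 5.1** (exact counts)**.** *Let $X\in\mathcal M_r$ and $\min(m,n)\ge6p^2r^2$, and let $s$ distinct positive step sizes be given in advance. Among schemes of projection order $p$, deterministic or randomized, the following hold.*

1. *The least number of block products is $p+\min(s,p)$.*
2. *For $s=1$, the least number of products in at most $\rho$ passes, $\rho\ge p$, is*
$$2r+(p-1)\max\{\mu,\lceil2r/(\rho-p+1)\rceil\}.$$
*With no limit on passes, it is $2r+\mu(p-1)$.*
3. *For $s\ge p$, the least number of products is $2pr$. For $s\le p$ and $\mu=r$, it is $(p+s)r$.*

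*Proof.* The upper bounds are in Section 3. Every stated count amounts to at most $2pr$ products. A scheme beating one of them would have $k\le2pr-1$, and hence $(\max(k,p)+1)(k+r)\le6p^2r^2$. So Theorem 4.1 applies, after discarding step sizes if necessary so that $s\le p$. Statements 2 and 3 follow directly from (16).

For statement 1, a scheme with $b$ block products uses at most $br$ products in $b$ passes. Hence $b\ge p$ and
$$br\ge2rs+(p-s)\frac{2rs}{b-p+s}=\frac{2rsb}{b-p+s},$$
which gives $b\ge p+s$. ∎

For $p=s=1$ and $\min(m,n)\ge6r^2$, the theorem shows that no extended retraction can be evaluated with fewer than the $2r$ products of Lie–Trotter. Table 1 illustrates statement 2.

*Table 1: Least number of products for $r=10$, $p=4$, $s=1$, under the hypotheses of Theorem 5.1.*

| passes $\rho$ | 4 | 5 | 7 | 13 | $\ge23$ |
|---|---|---|---|---|---|
| $\mu=1$ | 80 | 50 | 35 | 26 | 23 |
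| $\mu=3$ | 80 | 50 | 35 | 29 | 29 |
| $\mu=10$ | 80 | 50 | 50 | 50 | 50 |

## 6 Concluding comments

In large dimension, the two block products of the Lie–Trotter extended retraction cannot be reduced. For $s\le p$, each further order of accuracy and each further step size costs exactly one more block product.

These results count products with $Z$; they do not bound the flops of algorithms that access $Z$ in other ways. They are asymptotic at a fixed $X$. The error constants depend on $\sigma_r$, on the spacing of the step sizes and, in Section 3.1, on the gaps between singular values. We have not studied rounding errors.

Two cases remain open. For $1<s<p$ and $\mu<r$, we only know that the least number of single-vector products lies between $2rs+\mu(p-s)$ and $(p+s)r$. We also do not know whether $p+s$ block products suffice for $1<s<p$ when the step sizes are revealed one at a time.

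## References

[AO15] P.-A. Absil and I. V. Oseledets. Low-rank retractions: a survey and new results. *Comput. Optim. Appl.*, 62(1):5–29, 2015. Section numbers refer to the preprint of October 31, 2013.

[BN23] A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. In *Proc. FOCS*, 2023.

[CdDL+24] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 71(4), 2024.

[CL23] A. Charous and P. F. J. Lermusiaux. Dynamically orthogonal Runge–Kutta schemes with perturbative retractions for the dynamical low-rank approximation. *SIAM J. Sci. Comput.*, 45(2):A872–A897, 2023.

[DEM26] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$, 2026. arXiv:2602.04842.

[KV19] E. Kieri and B. Vandereycken. Projection methods for dynamical low-rank approximation of high-dimensional problems. *Comput. Methods Appl. Math.*, 19(1):73–92, 2019.

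[LO14] C. Lubich and I. V. Oseledets. A projector-splitting integrator for dynamical low-rank approximation. *BIT*, 54(1):171–188, 2014.

[Mac95] I. G. Macdonald. *Symmetric Functions and Hall Polynomials*. Oxford University Press, second edition, 1995.

[MMM24] R. A. Meyer, C. Musco, and C. Musco. On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. In *Proc. SODA*, 2024. arXiv:2305.02535.

[Nak20] Y. Nakatsukasa. Fast and stable randomized low-rank matrix approximation, 2020. arXiv:2009.11392.

[Nem92] A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 8(2):153–175, 1992.

[SCK23] A. Séguin, G. Ceruti, and D. Kressner. From low-rank retractions to dynamical low-rank approximation and back, 2023. arXiv:2309.06125.

[SER18] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *Proc. STOC*, 2018.

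[ZWZ+26] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matrix-vector complexity of low-rank approximation, 2026. arXiv:2609.35840.
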